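# A Short Proof of the Facet Description for Poset Convex Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C_P$ be the convex hull of the characteristic vectors of the convex subsets of a finite poset $P$. Queyranne and Wolsey proved that the nonnegativity constraints and the alternating inequalities of the odd chains form the minimal linear description of $C_P$, and that $C_P$ admits separation in time linear in the size of the Hasse diagram. We give a short proof of this whole theorem. For any nonnegative point, one longest path computation yields either a violated alternating inequality or a representation of the point as an average of convex subsets. Minimality holds because partial sums along a linear extension turn the alternating vectors into distinct vertices of a cube. The proof needs no extended formulation, no integrality theorem and no case analysis of facet coefficients.

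**Keywords:** partial order, convex subsets, facets, separation, longest paths

**Mathematics Subject Classification:** 06A06, 90C27, 90C57

## 1 Introduction

This note concerns the following question.

**Facets and Separation:** Which linear inequalities are needed to describe the convex subsets of a finite poset, and how quickly can we find one that a given point violates?

Throughout, $P=(V,\le_P)$ is a poset with $n\ge1$ elements. Call $S\subseteq V$ *convex* if $u\le_P v\le_P w$ and $u,w\in S$ imply $v\in S$. Write $\chi^S\in\{0,1\}^V$ for the characteristic vector of $S$, and let
$$C_P=\operatorname{conv}\{\chi^S : S \text{ is convex in } P\}.$$
The poset is given by its Hasse diagram $(V,A)$, so that $u\le_P v$ exactly when there is a directed path from $u$ to $v$. *Linear time* means $O(|V|+|A|)$ arithmetic operations, comparisons and pointer operations. The algorithmic half of the question is then:

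**Separation Problem:** For $x\in\mathbb R^V$, either report correctly that $x\in C_P$, or return a linear inequality that holds on $C_P$ and fails at $x$.

The main theorem of Queyranne and Wolsey [8, Theorem 8], restated as Theorem 5 below, answers both halves. The polytope $C_P$ has one nonnegativity facet for each element, one *alternating* facet for each chain of odd cardinality, and no others. Its separation problem is solvable in linear time.

The polytope had been studied before. Gröflin and Liebling [5] used alternating vectors to describe the connected edge sets of a tree, which covers the case of a total order. Gröflin [3] used lattice polyhedra to characterize the convex hull of the path-closed sets of a digraph, which include poset convex subsets. He later placed the acyclic case in a general class of totally dual integral systems [4]. (This account of [3, 4, 5] relies on their abstracts.) Chappell, Friedl and Sanyal [2, Theorem 2.7] showed, by means of normal cones, that alternating chains also index the facets of the related double order polytope of a compatible double poset.

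The proof in [8] has two parts, and we shorten both.

*Completeness* is proved there by passing to filters in a doubled poset, invoking the integrality of the filter polytope to get an extended formulation, and lifting a point to that formulation with two interleaved recursions. We keep from [8] the idea that the values computed during separation should certify membership. Here those values are ordinary longest path lengths, and the convex combination is read directly from them.

*Minimality* is proved there by determining the coefficients of a facet in four cases, one of which needs a further subdivision and an induction. Here a single formula gives, for each alternating inequality, a point that violates it and no other. The formula uses only the chain and a linear extension of $P$, so the position of the other elements in the partial order never has to be examined.

Section 2 turns paths into alternating inequalities. Section 3 decomposes a nonnegative point when no path is longer than 1. Section 4 proves minimality and assembles the theorem. The only outside result used is the textbook correspondence between facets and irredundant inequalities.

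## 2 Alternating Inequalities and Longest Paths

An *odd chain* is a sequence $c=(c_1,\dots,c_{2k+1})$ with $k\ge0$ and $c_1<_P\dots<_P c_{2k+1}$. Its *alternating vector* $\alpha^c\in\mathbb R^V$ is defined by
$$\alpha^c\cdot x=x_{c_1}-x_{c_2}+x_{c_3}-\dots+x_{c_{2k+1}}.$$
The system under study is
$$x_v\ge0\quad(v\in V),\qquad\qquad \alpha^c\cdot x\le1\quad(c\text{ an odd chain}).\tag{1}$$

**Lemma 1.** *Every point of $C_P$ satisfies (1).*

*Proof.* It is enough to check $x=\chi^S$ with $S$ convex, and nonnegativity is clear. As observed in [8], $S$ meets a chain $c$ in a possibly empty block of consecutive terms. The coefficients of these terms alternate between $+1$ and $-1$, so their sum is at most 1. $\square$

Now fix $x\in\mathbb R^V$ with $x\ge0$. Add to the Hasse diagram a root $r$, with $x_r=0$ and an arc $(r,v)$ for every $v\in V$. Give each arc $(u,v)$ of the resulting acyclic digraph the length $\max\{0,\,x_v-x_u\}$. If $x$ is viewed as altitude, the length of a path is its total climb.

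**Lemma 2.** *Let $x\ge0$. The length of any path from $r$ to an element of $V$ equals $\alpha^c\cdot x$ for some odd chain $c$, which can be found in one pass along the path.*

*Proof.* Call an arc $(u,v)$ *rising* if $x_v\ge x_u$. The first arc of the path is rising, since $x\ge 0$. Let the maximal runs of rising arcs go, in order, from $r$ to $c_1$, from $c_2$ to $c_3$, ..., from $c_{2k}$ to $c_{2k+1}$. Each run contains an arc, and successive runs are separated by at least one arc, so $c=(c_1,\dots,c_{2k+1})$ is an odd chain. Lengths telescope within each run and vanish outside the runs. The path therefore has length
$$x_{c_1}+(x_{c_3}-x_{c_2})+\dots+(x_{c_{2k+1}}-x_{c_{2k}})=\alpha^c\cdot x.\qquad\square$$

## 3 Decomposition into Convex Subsets

Let $f(v)$ be the length of a longest path from $r$ to $v$. Thus $f(r)=0$ and, for $v\in V$,
$$f(v)=\max_{\text{arcs }(u,v)}\big(f(u)+\max\{0,\,x_v-x_u\}\big).\tag{2}$$

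The next proof combines two known devices. The first is Jordan's [6] use of the positive variation to write a function as a difference of two nondecreasing functions. The functions $f$ and $g$ obtained in this way coincide with the value functions $F$ and $G$ of [8]. The second is to represent each coordinate $x_v$ by a subset of $[0,1)$ of measure $x_v$. This is the method of Zuckerberg [11], in the form presented by Bärmann and Schneider [1]. Longest chains and level sets play similar roles in Stanley's treatment of the chain and order polytopes [10].

**Lemma 3.** *If $x\ge0$ and $f(v)\le1$ for all $v\in V$, then $x\in C_P$.*

*Proof.* Put $g(v)=f(v)-x_v$. By (2), every arc $(u,v)$ satisfies both $f(v)\ge f(u)$ and $f(v)\ge f(u)+x_v-x_u$. The latter says that $g(v)\ge g(u)$. Hence $f$ and $g$ are nondecreasing on $P$, and $g\ge g(r)=0$. In particular, $[g(v),f(v))$ is a subinterval of $[0,1)$ of length $x_v$.

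For $t\in[0,1)$, let
$$S_t=\{v\in V: g(v)\le t<f(v)\}.$$
This set is convex, because $u\le_P v\le_P w$ and $u,w\in S_t$ give
$$g(v)\le g(w)\le t<f(u)\le f(v).$$
If $t$ is uniform on $[0,1)$, then $v\in S_t$ with probability $x_v$. So $x$ is the expectation of $\chi^{S_t}$, which is a convex combination of characteristic vectors of convex subsets. $\square$

## 4 The Minimal Polyhedral Description

Any vertex of a cube can be cut off from the other vertices by a hyperplane. We show that minimality is this fact in other coordinates. For total orders, related links between alternating inequalities and the cross-polytope, the polar of the cube, appear in [7] and [2, Example 1]. A linear extension makes the cube available for every finite poset.

**Lemma 4.** *For each inequality in (1) there is a point that violates it and satisfies all the others.*

*Proof.* For $x_v\ge0$, take the point $-\chi^{\{v\}}$. It satisfies every alternating inequality, since all coefficients are $0$ or $\pm1$.

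For the alternating inequalities, label the elements $1,\dots,n$ so that $i<_P j$ implies $i<j$. For each odd chain $d$, form the partial sums
$$s^d_i=\alpha^d_1+\dots+\alpha^d_i\qquad(i=1,\dots,n).$$
In this labeling the nonzero entries of $\alpha^d$ read $+1,-1,\dots,+1$. Hence $s^d\in\{0,1\}^n$ and $s^d_n=1$. Distinct chains give distinct vectors $s^d$, because differencing recovers $\alpha^d$.

Fix an odd chain $c$, and let $m\ge1$ be the number of ones in $s^c$. Put $\sigma_i=1$ if $s^c_i=1$, and $\sigma_i=-1$ otherwise. Then $\sigma\cdot s^c=m$, while $\sigma\cdot s\le m-1$ for every other $s\in\{0,1\}^n$. Define
$$x_j=\frac{n+\sigma_j+\sigma_{j+1}+\dots+\sigma_n}{n+m-1}\qquad(j=1,\dots,n).$$
Then $x\ge0$. For every odd chain $d$, exchanging the order of summation and using $s^d_n=1$ gives
$$\alpha^d\cdot x=\frac{n+\sigma\cdot s^d}{n+m-1}.$$
This exceeds 1 for $d=c$ and is at most 1 for $d\ne c$. $\square$

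We use the following standard fact [9, Section 8.4]. Suppose a finite system of linear inequalities defines a full-dimensional polyhedron and none of its inequalities is implied by the others. Then its inequalities correspond bijectively to the facets, and such a system is unique up to multiplying inequalities by positive scalars.

**Theorem 5** (Queyranne and Wolsey [8]). *Let $P$ be a finite poset.*

*(i) System (1) defines $C_P$ and is its unique minimal linear description, up to positive scalar multiples. In particular, its inequalities define pairwise distinct facets.*

*(ii) The separation problem for $C_P$ can be solved in time linear in the size of the Hasse diagram of $P$.*

*Proof.* Given $x\in\mathbb R^V$, proceed as follows.

1. If some $x_v$ is negative, return the nonnegativity inequality of $v$.
2. Otherwise compute $f$ from (2) in topological order, recording a maximizing arc at each element. If some $f(v)>1$, trace back a longest path to $v$ and return the violated alternating inequality given by Lemma 2.
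3. Otherwise report that $x\in C_P$.

Any returned inequality holds on $C_P$ by Lemma 1, and the report in step 3 is correct by Lemma 3. The procedure, including the topological sort, handles each element and each arc a bounded number of times. This proves *(ii)*.

A point satisfying (1) must reach step 3, so it lies in $C_P$. Together with Lemma 1, this shows that (1) defines $C_P$. No inequality is redundant, by Lemma 4. Finally, the empty set and all singletons are convex, so $C_P$ contains the origin and the unit vectors and is full-dimensional. The standard fact now gives *(i)*. $\square$

**Remark.** The same construction gives integer decompositions. Let $k$ be a positive integer and $x$ an integer point of $kC_P$. Then $f$ and $g$ are integer valued, and $f\le k$ by Lemmas 1 and 2. Defining $S_t$ as before for $t=0,\dots,k-1$, we obtain convex sets with $x=\chi^{S_0}+\dots+\chi^{S_{k-1}}$. For a 0/1 vector $x$, this partitions its support into at most $k$ convex subsets. A min-max theorem for such partitions is due to Gröflin [3].

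To sum up, the longest paths (2) give both the separation algorithm and the completeness of (1), and partial sums along one linear extension give its minimality.
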